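# Minimum Envy in House Allocation with Uniformly Random Rankings Has Critical Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In house allocation, each of $n$ agents receives one of $m\ge n$ houses. Madathil, Misra and Sethia measure the unfairness of an allocation by the number of envious agents, the maximum envy, and the total envy. We show how large these must be when rankings are strict, independent and uniformly random. The threshold for envy-freeness in this model is known to be $m=en$. Let $m=(e-\varepsilon)n$ with $\varepsilon\sqrt n\to\infty$. With high probability, the minimum number of envious agents and the minimum total envy both lie between $\Omega(\varepsilon^{3/2}n/\ln(e/\varepsilon))$ and $O(\varepsilon^{3/2}n)$. The least possible maximum envy is $\Theta(\ln\frac{em}{m-n+1})$, and it is exactly $1$ when $\varepsilon$ is below an absolute constant. For $m=en+O(\sqrt n)$, the first two minima are, with high probability, either zero or $n^{1/4+o(1)}$. A randomized polynomial-time algorithm finds a single allocation that meets all these upper bounds.

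## 1 Introduction

A house allocation instance has $n$ agents and $m\ge n$ houses. Each agent ranks the houses and must be given one of her own. She *envies* every agent whose house she prefers to hers. Since nobody envies a vacant house, spare houses can be used to remove envy.

For strict rankings, the algorithm of Gan, Suksompong and Voudouris [5] does this as follows. Whenever two agents have the same favourite among the remaining houses, that house is discarded. Either the favourites eventually become distinct, or no envy-free allocation exists.

In the second case, one wants to know how much envy is unavoidable and how to get close to that amount. Madathil, Misra and Sethia [11] formulate three versions of this question:

- *Optimal House Allocation* (OHA) minimizes the number of envious agents.
- *Egalitarian House Allocation* (EHA) minimizes the largest number of agents that any one agent envies.
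- *Utilitarian House Allocation* (UHA) minimizes the total number of envious ordered pairs.

They prove worst-case hardness results, show that the objectives can conflict, and experiment with small random binary instances. This leaves open how the three optima behave in a large random market.

We study the standard model of independent, uniformly random strict rankings. Manurangsi and Suksompong [12] proved that envy-free allocations exist with high probability if $m/n\ge e+\varepsilon$, and fail to exist if $m/n\le e-\varepsilon$, for fixed $\varepsilon>0$. At $m=(e-\varepsilon)n$ there are thus about $\varepsilon n/e$ agents too many, and one might expect envy of that order. We show that far less is needed.

The reason is that a little envy in the right place stops a long chain of discards. Consider the rankings

$$
\begin{aligned}
a&: h_1\succ h_2\succ h_3\succ h_4,\\
b&: h_1\succ h_3\succ h_4\succ h_2,\\
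c&: h_2\succ h_3\succ h_4\succ h_1.
\end{aligned}
$$

The conflict over $h_1$ leads to all four houses being discarded. If $a$ waives her claim to $h_1$, then $a$ and $c$ still eliminate the other three houses. If $b$ waives hers, nothing is discarded, and only $b$ is envious.

### Our Contributions

Fix $m$ and let agents arrive one at a time. The *capacity* $N$ is the largest number such that the first $N$ agents have an envy-free allocation. It is a random variable close to $m/e$.

**Theorem 1.** *There are absolute constants $c,C>0$ and a randomized polynomial-time algorithm with the following property. For independent, uniformly random strict rankings, with probability tending to $1$ as $m\to\infty$, both statements below hold for all $n$ with $N<n\le m$. Write $x=n-N$ and $v=m-n$.*

1. *Every allocation for the first $n$ agents has at least*
$$\frac{c\,x^{3/2}}{\sqrt m\,\ln(em/x)}$$
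*envious agents, and has maximum envy at least $c\ln\frac{em}{v+1}$.*

2. *The algorithm returns an allocation for these agents with total envy at most*
$$C\Big(\frac{x^{3/2}}{\sqrt m}+\ln^{3/2}m\Big),$$
*maximum envy at most $C\ln\frac{em}{v+1}$, and average rank at most $C$. If $x\le cm$, its maximum envy is $1$.*

Table 1 gives the consequences for prescribed $n$ and $m$.

| Number of houses | OHA and UHA | EHA |
|---|---|---|
| $m\ge(e+\varepsilon)n$, with $\varepsilon>0$ fixed [12] | $0$ | $0$ |
| $m=en+O(\sqrt n)$ | $0$ or $n^{1/4+o(1)}$ | $0$ or $1$ |
| $m=(e-\varepsilon)n$, with $n^{-1/2}\ll\varepsilon\le\varepsilon_0$ | $\Omega\big(\frac{\varepsilon^{3/2}n}{\ln(e/\varepsilon)}\big)$ and $O(\varepsilon^{3/2}n)$ | $1$ |
| $n\le m\le(e-\varepsilon_0)n$ | $\Theta(n)$ | $\Theta(\ln\frac{em}{m-n+1})$ |

*Table 1. Optimal values under uniformly random strict rankings, with high probability. Here $\varepsilon_0$ is a small absolute constant.*

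**Algorithmic Results.** Near the threshold, the algorithm pauses the elimination shortly before it becomes unstable. It looks further down the rankings to identify houses whose loss could start a long chain, and asks a few agents to waive one such house each. For any prescribed $n\le m$, its output on a random instance is, with high probability, within a factor $O(\log m)$ of optimal for OHA and UHA and within a constant factor for EHA (Corollary 16).

**Lower Bounds.** Our lower bounds apply to all allocations. The difficulty for OHA is that the envious agents may be chosen with full knowledge of the rankings. We compare the market with and without them, using the fact that the outcome of elimination does not depend on the order of moves. The large fluctuations of the two markets cancel, and only those in a short window remain.

The bounds for OHA and UHA determine the exponent $3/2$, but leave a gap of a factor $\ln(e/\varepsilon)$. We have not tried to optimize constants.

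### Related Work

Kamiyama, Manurangsi and Suksompong [8] proved that OHA is NP-hard. They also showed that maximizing the number of envy-free agents is hard to approximate under the Small Set Expansion Hypothesis. Hosseini, Kumar and Roy [6] study envy under efficiency constraints. Hosseini, Roy and Sethia [7] give algorithms for local improvement and for single-peaked preferences.

For random rankings, Gan et al. [5] showed that $O(n\log n)$ houses suffice for envy-freeness. The threshold theorem of [12] is the closest earlier result. It concerns existence and does not quantify the envy below the threshold. Ortega et al. [14] study the envy produced by particular mechanisms in random markets. Parviainen [15] showed that the minimum rank sum has linear expectation. Fotakis et al. [4] showed, in the language of hashing, that $O(\ln(1/\eta))$ choices per agent suffice when $m=(1+\eta)n$. Section 5.1 obtains both kinds of guarantee in one matching.

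The analogous question for random Max 2-SAT was studied by Coppersmith et al. [2], who found the exponent $3$, also up to a logarithmic factor. Random fluctuations around a parabola govern the scaling window for cores of random hypergraphs [3], and targeted interventions in peeling are studied in [16]. We borrow two classical devices: generating rankings by sampling with replacement, from the analysis of stable marriage [9], and random marks, from the "ghost field" of percolation theory [1].

### Organization of the paper

Section 3 analyses the elimination process. Sections 4, 5 and 6 treat OHA, EHA and UHA, and Section 6 completes the proof of Theorem 1. Section 7 derives Table 1.

## 2 Preliminaries

The houses are $H=\{1,\dots,m\}$. The agents are $a_1,a_2,\dots$, and $A_n=\{a_1,\dots,a_n\}$. An *allocation* for a finite set $B$ of agents is an injection $\Phi:B\to H$. We call $B$ *feasible* if it has an envy-free allocation. Subsets of feasible sets are feasible, and $N=\max\{n:A_n\text{ is feasible}\}$.

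**Optimization Objectives.** We use the notation of [11]. If agent $a$ envies $\kappa_\Phi(a)$ agents under $\Phi$, then

$$\kappa^\#(\Phi)=|\{a:\kappa_\Phi(a)>0\}|,\qquad \kappa^\dagger(\Phi)=\max_a\kappa_\Phi(a),\qquad \kappa^\star(\Phi)=\sum_a\kappa_\Phi(a).$$

Their minima over allocations for $A_n$ are $\kappa^\#_n$, $\kappa^\dagger_n$ and $\kappa^\star_n$. An agent's favourite house has *rank* $1$. Her envy is always less than the rank of her house.

**Random Rankings.** Each agent has an infinite sequence of *draws*, all independent and uniform in $H$. She ranks the houses in order of first appearance. This gives independent, uniformly random rankings.

An algorithm that is given only a ranking can generate the sequence. After $i$ distinct houses have appeared, it repeats a uniformly chosen one of them with probability $i/m$, and otherwise outputs the next house of the ranking. In statements about all $n$ at once, the algorithm's random choices are shared between the values of $n$.

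**Probabilistic Tools.** "With high probability" (w.h.p.) means with probability $1-o(1)$ as $m\to\infty$. We assume throughout that $m$ is large. Besides Chebyshev's inequality, we use the bounded differences inequality [13]: if changing the $i$-th of several independent variables changes a function $G$ of them by at most $b_i$, then

$$\Pr[|G-\mathbb EG|\ge t]\le 2\exp\Big(-2t^2\Big/\sum_i b_i^2\Big).$$

Among independent uniform samples from a set, the events that given pairs coincide are pairwise independent. The number of equal pairs therefore has variance at most its mean. Finally, if a process reveals i.i.d. variables one at a time and stops early, we extend the sequence with independent copies.

## 3 The Elimination Process

We describe the algorithm of [5] in terms of draws. At any time, each agent has *read* a prefix of her sequence, initially empty. A house is *free* if it has never been read, *held* if it has been read exactly once in total, and *closed* otherwise. An agent is *settled* if her last read draw is a held house, and *unsettled* otherwise. In a *move*, an unsettled agent reads her next draw. A *run of $B$* is a sequence of moves by members of $B$.

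Every read draw other than an agent's last is a closed house. So the held houses correspond bijectively to the settled agents. If all of $B$ is settled, giving each agent her held house is envy-free. The next lemma restates the correctness of the algorithm of [5].

**Lemma 2.** *If $B$ is feasible, all maximal runs of $B$ are finite and end in the same state, with all of $B$ settled. If $T(B)$ denotes their length, then $T(B')\le T(B)$ for $B'\subseteq B$.*

*Proof.* Let $\Phi$ be envy-free for $B$, and let $p(a)$ be the position where $\Phi(a)$ first occurs in the sequence of $a$. We show that no run takes any agent $a$ beyond $p(a)$.

Otherwise, consider the first such move. Just before it, $a$ is unsettled at position $p(a)$, so another agent $b$ has read $\Phi(a)$. She did so before position $p(b)$, and hence envies $a$, a contradiction.

Thus every maximal run is finite. It ends in an envy-free allocation, with each agent at the first occurrence of her house. Applying the bound to the final allocations of two maximal runs shows that they end in the same state. Finally, a run of $B'$ is also a run of $B$. ∎

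An *ordering* is an infinite sequence of distinct agents. Its run always moves the first unsettled agent. The run of $a_1,a_2,\dots$ is the *natural run*. Write $Y_t$ and $U_t$ for the numbers of held and free houses after $t$ moves.

**Observation 3.** *The first $j$ agents of an ordering form a feasible set $B$ if and only if $\max_tY_t\ge j$ in its run. In that case, $T(B)$ is the first time at which $Y_t=j$.*

Indeed, no later agent moves until these $j$ agents are all settled. In particular, $N=\max_tY_t$ in the natural run.

For a fixed ordering, the next mover is determined by the draws already read. The successive draws read are therefore independent and uniform. For $0\le t\le3m$ this gives

$$\mathbb EY_t=t(1-1/m)^{t-1}=te^{-t/m}+O(1),\qquad \mathbb EU_t=me^{-t/m}+O(1).$$

Put $Z_t=Y_t-te^{-t/m}$ and $g(t)=m/e-te^{-t/m}$, so that

$$Y_{t'}-Y_t=g(t)-g(t')+Z_{t'}-Z_t. \tag{1}$$

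With $u=t/m-1$ we have $g(t)=\frac me u^2\int_0^1re^{-ur}\,dr$. The integral decreases in $u$. Evaluating it at $u=-1$ and $u=2$ gives

$$\frac{(t-m)^2}{20m}\le g(t)\le\frac{(t-m)^2}{2m}\qquad(0\le t\le3m). \tag{2}$$

Call a run *$s$-regular* if, for all $0\le t,t'\le3m$,

$$|Z_{t'}-Z_t|\le\sqrt{s|t'-t|}\qquad\text{and}\qquad|U_t-me^{-t/m}|\le\sqrt{sm}.$$

**Lemma 4.** *There is an absolute constant $C_1\ge1$ such that, for every fixed ordering and every $\lambda\ge\ln(em)$, the run is $C_1\lambda$-regular with probability at least $1-e^{-5\lambda}$.*

*Proof.* Let $s=C_1\lambda$. Fix $t<t'\le 3m$ and put $d=t'-t$. Given the first $t$ draws, the conditional mean of $Y_{t'}-Y_t$ is

$$G=U_t\frac dm\Big(1-\frac1m\Big)^{d-1}-Y_t\Big(1-\Big(1-\frac1m\Big)^d\Big).$$

Each of the next $d$ draws affects $Y_{t'}$ by at most $2$. So $|Y_{t'}-Y_t-G|\le\sqrt{sd}/3$, except with probability $2e^{-\Omega(s)}$.

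Each of the first $t$ draws affects $G$ by at most $3d/m$, and $t(3d/m)^2\le81d$. So $|G-\mathbb EG|\le\sqrt{sd}/3$, except with probability $2e^{-\Omega(s)}$. Moreover, $\mathbb EG=g(t)-g(t')+O(1)$. Together with (1), this proves the first condition for $t,t'$.

The second condition follows directly from bounded differences. A union bound gives failure probability $O(m^2)e^{-\Omega(s)}$, which suffices for large $C_1$. ∎

**Lemma 5.** *If a run is $s$-regular and $s\le m/1000$, then $\max_tY_t\le Y_m+2s^{2/3}m^{1/3}$.*

*Proof.* For $t\le3m$, write $|t-m|=w(sm^2)^{1/3}$. By (1) and (2),

$$Y_t-Y_m\le(\sqrt w-w^2/20)\,s^{2/3}m^{1/3}\le2s^{2/3}m^{1/3}.$$

Closed houses stay closed, so for $t>3m$,

$$Y_t\le Y_{3m}+U_{3m}\le4e^{-3}m+3\sqrt{sm}<m/e-\sqrt{sm}\le Y_m.\qquad∎$$

## 4 Optimal House Allocation

This section contains the two bounds that determine the exponent. We start with the algorithm.

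### 4.1 A Polynomial Time Algorithm for OHA

**Theorem 6.** *There are an absolute constant $c_0>0$ and a randomized polynomial-time algorithm such that w.h.p. the following holds for all $n$ with $1\le x=n-N\le c_0m$. The algorithm returns an allocation for $A_n$ with maximum envy $1$, rank sum at most $6m$, and $O(x^{3/2}/\sqrt m+\ln^{3/2}m)$ envious agents.*

*Proof.* Compute $N$ by applying the algorithm of [5] to each prefix of the agents. Let $z$ be the least power of two that is at least $\max\{x,m^{1/3}\ln m\}$, and set

$$\gamma=10^{-4},\qquad\delta=\sqrt{z/m},\qquad\theta=(\delta/\gamma)^2,\qquad q=\delta z=z^{3/2}/\sqrt m.$$

We take $c_0$ small enough that $\delta\le\gamma^3/200$. Note that $q\le z$ and $z/\delta=\delta m$.

**Algorithm.**

1. Perform the first $t_0=\lfloor(1-\delta)m\rfloor$ moves of the natural run. Let $S$ and $F$ be the sets of held and free houses at this time. Call the settled agents *holders* and all others *newcomers*.
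2. Split each agent's unread draws into *legs* by cutting after every draw in $F$. The last draw of a leg is its *endpoint*, and its draws in $S$ are its *targets*. Form a directed multigraph $\Gamma$ on $S$, with an arc from $h$ to each target of the first leg of the holder of $h$.
3. Mark each house of $S$ independently with probability $\theta$. A house of $S$ is *dangerous* if it is marked or can reach a marked house in $\Gamma$. Otherwise it is *safe*.
4. Each newcomer whose first leg has a dangerous target deletes the first such draw from her sequence. We call this a *waiver*.
5. Continue the run of $A_n$, with the modified sequences, until everyone is settled. Return the held houses.

Step 1 moves only agents in $A_{N+1}\subseteq A_n$, because $A_{N+1}$ is never entirely settled. Draws are generated on demand. If more than $10m$ are needed, the algorithm returns an arbitrary allocation. Its running time is therefore polynomial.

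**Correctness.** If Step 5 ends, every undeleted draw before an agent's final draw is a closed house. An agent can then envy only the owner of the house that she waived. So we must bound the number of waivers and show that Step 5 ends quickly. Write $Y=|S|$, $U=|F|$ and $\mu=Y/U$.

**Claim 7.** *If the natural run is $C_1\ln(em)$-regular, then $Y,U\ge m/3$, $\mu\le1-\delta/2$, and $N\le Y+z$.*

*Proof.* Let $s=C_1\ln(em)$. The first assertion follows from regularity and (2). Regularity also gives $Y-(t_0/m)U\le2\sqrt{sm}$. Since $\delta\ge m^{-1/3}$,

$$\mu\le1-\delta+6\sqrt{s/m}\le1-\delta/2.$$

Finally, Lemma 5, (1) and (2) give

$$N-Y\le2s^{2/3}m^{1/3}+\frac{(\delta m+1)^2}{2m}+\sqrt{s(\delta m+1)}=\Big(\frac12+o(1)\Big)z,$$

where we used $z\ge m^{1/3}\ln m$. ◁

Put $B=A_{Y+2z}$. Under the hypothesis of Claim 7, we have $A_n\subseteq B$. We analyse Steps 2–5 with $B$ in place of $A_n$.

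Condition on any outcome of the first $t_0$ moves in which $Y,U\ge m/3$, $\mu\le1-\delta/2$, and every agent who has moved lies in $B$. There are then exactly $2z$ newcomers in $B$. This conditioning involves only read draws, so the legs are i.i.d., with the following properties.

- The number $\xi$ of targets is geometric on $\{0,1,\dots\}$, with mean $\mu$ and variance at most $2$.
- Given $\xi$, the targets are independent and uniform in $S$.
- The endpoint is uniform in $F$ and independent of the rest of the leg.
- The length is geometric, with mean $m/U\le3$.

Call an event *likely* if it fails with probability $O(1/q)$.

**Claim 8.** *It is likely that there are at most $200q/\gamma^2$ waivers. This number is at most $\gamma z$.*

*Proof.* By Chebyshev's inequality, except with probability $O(1/z)$, there are at most $2\theta m$ marks and $\Gamma$ has $E\le(1-\delta/4)Y$ arcs. Condition on such marks and out-degrees. The heads of the arcs remain independent and uniform.

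Let $t=\lceil16\theta m/\delta\rceil\le Y$. Examine the houses of $S$ one at a time, revealing the arcs that enter the examined house. Whenever possible, choose a house already known to be dangerous. Unrevealed heads remain uniform over the unexamined houses. Hence the number of arcs entering the first $t$ examined houses has distribution $\mathrm{Bin}(E,t/Y)$, as it would for a fixed order. Its mean is at most $(1-\delta/4)t$.

Suppose at least $t$ houses are dangerous. Then each of the first $t$ examined houses is marked or is the tail of an arc entering an earlier one. The binomial variable is then at least $t-2\theta m\ge(1-\delta/8)t$. This has probability at most $64/(\delta^2t)=O(1/q)$.

So it is likely that at most $16\delta m/\gamma^2$ houses are dangerous. Given such a graph and marks, the newcomers waive independently, each with probability at most $48\delta/\gamma^2$. The number of waivers has mean and variance at most $96q/\gamma^2$, and Chebyshev's inequality applies. The last assertion follows from $\delta\le\gamma^3/200$. ◁

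**Claim 9.** *It is likely that at most $16\gamma z/\delta$ houses are reachable in $\Gamma$ from the safe targets of the newcomers' first legs.*

*Proof.* It is likely that these $2z$ legs have at most $4z$ targets before the waivers. Condition on these targets, which are independent of $\Gamma$ and the marks.

Run a depth-first search from each target in turn, never entering a house visited before. Reveal the mark and outgoing arcs of a house when it is visited. Abandon the current search as soon as it visits a marked house.

When a search is abandoned, all houses on its current path are dangerous. Hence every safe visited house has all its out-neighbours visited, and these are safe too. It follows that everything reachable from a safe target is visited.

Let $V$ be the number of houses newly visited in one search. If $V>j$, the first $j$ of them are unmarked, and their out-degrees satisfy $\xi_1+\dots+\xi_i\ge i$ for all $i\le j$. The latter condition says that a Galton–Watson tree with offspring distribution $\xi$ has more than $j$ vertices. For $\mu=1$ its probability is $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$, and decreasing $\mu$ only decreases it. So, given all earlier searches,

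$$\Pr[V>j]\le e^{-\theta j}(j+1)^{-1/2}.$$

A variable with this tail has mean at most $e^\theta\sqrt{\pi/\theta}\le2/\sqrt\theta$ and second moment $O(\theta^{-3/2})$. The total number of visited houses is stochastically dominated by a sum of $4z$ independent such variables. That sum exceeds $16z/\sqrt\theta=16\gamma z/\delta$ with probability $O(1/(z\sqrt\theta))=O(1/q)$. ◁

**Claim 10.** *Take $r\ge1$ i.i.d. legs that are independent of $\Gamma$. Except with probability $O(1/(\delta r))$, at most $8r/\delta$ houses are reachable from their targets.*

*Proof.* Except with probability $O(1/r)$, there are at most $2r$ targets. Explore $\Gamma$ from them, revealing i.i.d. out-degrees $\xi_1,\xi_2,\dots$. If at least $t=\lceil8r/\delta\rceil$ houses are reachable, then

$$\xi_1+\dots+\xi_t\ge t-2r\ge(1-\delta/4)t.$$

The sum has mean at most $(1-\delta/2)t$ and variance at most $2t$. The probability is thus at most $32/(\delta^2t)\le4/(\delta r)$. ◁

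We now carry out Step 5 one leg at a time, always choosing the first unsettled agent of $B$. This is a valid run: every draw before an endpoint is a house already read by time $t_0$, so the agent stays unsettled until the endpoint. Call an agent's second and subsequent legs *later legs*. An executed leg is a *collision* if an earlier executed leg had the same endpoint. Put

$$r=\lfloor\gamma z\rfloor,\qquad L=\lfloor50\gamma z/\delta\rfloor.$$

We count the legs of each kind among the first $L$ executed.

*Later legs.* Given the marks and all legs apart from their endpoints, the next leg to be executed is determined by the earlier endpoints. So the endpoints, in order of execution, are independent and uniform in $F$. Among the first $L$, the expected number of equal pairs is at most

$$\frac{L^2}{2U}\le3750\gamma^2z\le\frac{\gamma z}2.$$

It is therefore likely that there are at most $r$ collisions.

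An agent starts a later leg only if the endpoint of her previous leg is closed. A house that is the endpoint of $i\ge2$ executed legs accounts for $i-1$ collisions and at most $i\le2(i-1)$ later legs. Hence there are at most $2r$ later legs.

*First legs of holders.* The holder of $h$ moves only after $h$ has been a target of an executed leg. By induction, $h$ is then reachable in $\Gamma$ from one of the following:

- a safe target of a newcomer's first leg;
- a target of a *remainder*, meaning the part of a newcomer's first leg after her waived draw;
- a target of an executed later leg.

Given $\Gamma$ and the marks, a waived draw occurs at a stopping time of its agent's sequence. So the remainders, listed in order, are i.i.d. legs independent of $\Gamma$. By Claim 8, it is likely that there are at most $r$ of them.

Likewise, given all first legs and marks, each later leg is unexamined when it is chosen. So the later legs, in order of execution, are also i.i.d. and independent of $\Gamma$.

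Apply Claim 10 to the first $r$ remainders and, separately, to the first $2r$ later legs. Together with Claim 9, it is likely that at most $(16+8+16)\gamma z/\delta$ holders move.

*Termination.* On all these likely events, the number of legs among the first $L$ is at most

$$2z+2r+40\gamma z/\delta<L.$$

The run therefore ends before $L$ legs have been executed, having used at most $2r$ later legs.

Since $Y\le m/2$, the first legs of $B$ and the first $2r$ later legs number at most $m$. It is likely that their total length is at most $4m$. Then $B$ is feasible for the modified sequences, with $T(B)\le5m$. By Lemma 2, the same holds for every subset of $B$. In particular, the algorithm on $A_n\subseteq B$ stays within its limit on draws. An agent's true rank exceeds the number of draws she reads by at most one, so the rank sum is at most $6m$.

It remains to cover all $n$ at once. The hypothesis of Claim 7 holds w.h.p. by Lemma 4. The other events depend on $n$ only through $z$. Their failure probabilities $O(\sqrt m/z^{3/2})$, summed over powers of two $z\ge m^{1/3}\ln m$, total $O(\ln^{-3/2}m)$. Finally, $q=O(x^{3/2}/\sqrt m+\ln^{3/2}m)$, so Claim 8 bounds the number of envious agents. ∎

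### 4.2 A Lower Bound for OHA

We now show that no choice of envious agents does much better.

**Theorem 11.** *W.h.p., for all $N<n\le m$ and $x=n-N$,*
$$\kappa^\#_n=\Omega\Big(\frac{x^{3/2}}{\sqrt m\,\ln(em/x)}\Big).$$

*Proof.* For $1\le k\le m$, put $\lambda_k=k\ln(em/k)\ge\ln(em)$. For a set $K\subseteq A_m$ of size $k$, consider these orderings:

- the natural ordering;
- for each $0\le j\le m$, the ordering that lists $A_j\setminus K$, then $A_j\cap K$, then all other agents, each group by index;
- the natural ordering with $K$ omitted.

There are at most $e^{\lambda_k}$ choices of $K$. By Lemma 4, all these runs are $C_1\lambda_k$-regular, for all $k$ and $K$, except with probability $\sum_k(m+3)e^{-4\lambda_k}=o(1)$. Assume this event. The rest of the argument is deterministic.

Let $K$ be the set of envious agents in an optimal allocation for $A_n$. Then $k=|K|\ge1$ and $A_n\setminus K$ is feasible. Put

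$$s=C_1\lambda_k,\qquad\Delta=(sm^2)^{1/3},\qquad R=s^{2/3}m^{1/3}=\Delta^2/m=\sqrt{s\Delta}.$$

We claim that

$$x\le105R. \tag{3}$$

If $s>m/1000$, then $105R>m$ and (3) is trivial. So assume $s\le m/1000$, which gives $k\le s\le R$.

Let $Y$ refer to the natural run, and put $j=Y_m\le N$. Let $Y'$ refer to the second ordering for this $j$, and $Y''$ to the ordering that omits $K$. Define

$$t_1=T(A_j\setminus K),\qquad t_2=T(A_j).$$

By Lemma 2 and Observation 3, we have $t_1\le t_2\le m$ and

$$Y_{t_2}=Y'_{t_2}=j,\qquad Y'_{t_1}=Y''_{t_1}=|A_j\setminus K|\in[j-k,j].$$

Apply (1) and regularity to $Y$ on $[t_2,m]$, and to $Y'$ on $[t_1,t_2]$. This gives

$$g(t_2)\le\sqrt{s(m-t_2)},\qquad g(t_1)-g(t_2)\le k+\sqrt{s(t_2-t_1)}.$$

Write $m-t_1=w\Delta$. Adding the two inequalities, using (2), and dividing by $R$ gives $w^2/20\le1+2\sqrt w$. Hence $w\le14$.

Now apply Lemma 5, (1) and (2) to $Y''$:

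$$\max_tY''_t\le Y''_{t_1}+g(t_1)+\sqrt{s(m-t_1)}+2R\le j+(98+4+2)R.$$

Since $A_n\setminus K$ is feasible, Observation 3 gives $n-k\le N+104R$. This proves (3).

Rearranging (3) gives

$$k\ln(em/k)=\Omega(x^{3/2}/\sqrt m). \tag{4}$$

Since $k\ln(em/k)\le2\sqrt{km}$, it follows that $k=\Omega(x^3/m^2)$. Therefore $\ln(em/k)=O(\ln(em/x))$. Substituting this into (4) completes the proof. ∎

## 5 Egalitarian House Allocation

Theorem 6 shows that the optimal maximum envy is $1$ near the threshold. We now determine its order for all $n>N$.

### 5.1 A Polynomial Time Algorithm for EHA

**Theorem 12.** *W.h.p., for all $n\le m$, one can compute in polynomial time an allocation for $A_n$ with rank sum at most $21m$ in which every rank is at most $\lceil10\ln\frac{em}{m-n+1}\rceil$.*

*Proof.* Put $d_i=\lceil10\ln\frac{em}{m-i+1}\rceil$. This sequence is nondecreasing, and $m!\ge(m/e)^m$ gives $\sum_{i\le m}d_i\le21m$.

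**Claim 13.** *W.h.p., for every $i\le m$, any $i$ agents of $A_m$ together have at least $i$ houses among their top $d_i$ choices.*

*Proof.* An agent's top $d_i$ choices include her first $d_i$ draws. So the failure probability for a given $i$ is at most

$$\binom mi\binom m{i-1}\Big(\frac{i-1}m\Big)^{id_i}.$$

For $i\le m/2$, this is at most $(e^2(i/m)^8)^i\le(i/m)^i$. For $i>m/2$, put $b=m-i+1$. The expression is then at most $(em/b)^{2b}e^{-bd_i/2}\le(b/(em))^{3b}$. Both sums are $O(1/m)$. ◁

Join each agent of $A_n$ to her top $d_n$ houses, with ranks as costs. By Claim 13 and Hall's theorem, some matching saturates $A_n$. Return one of minimum cost.

By linear programming duality, this cost equals $\sum_au_a-\sum_hp_h$ for some numbers $u_a$ and $p_h\ge0$ that satisfy $u_a\le\mathrm{rank}_a(h)+p_h$ on every edge. Sort them so that $u_{(1)}\ge\dots\ge u_{(n)}$ and $p_{(1)}\ge\dots\ge p_{(m)}$.

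By Claim 13, one of the first $i$ agents in this order has a house outside the first $i-1$ among her top $d_i$ choices. Hence $u_{(i)}\le d_i+p_{(i)}$. Summing over $i\le n$ bounds the cost by $\sum_id_i\le21m$. ∎

### 5.2 A Lower Bound for EHA

**Theorem 14.** *W.h.p., $\kappa^\dagger_n=\Omega(\ln\frac{em}{m-n+1})$ for all $N<n\le m$.*

*Proof.* For $1\le d\le\frac14\ln m$, let the *load* $\ell_h$ count the occurrences of $h$ among the first $d$ draws of all agents in $A_m$. W.h.p. the following hold for every such $d$.

1. At least $me^{-d}/2$ houses have load zero. The mean is $(1-o(1))me^{-d}$ and $me^{-d}\ge m^{3/4}$, so this follows from bounded differences.
2. $\sum_h\ell_h^2\le3md^2$. The sum equals $md$ plus twice the number of equal pairs of draws, and that number has mean and variance at most $md^2/2$.
3. Each agent of $A_m$ has at least $d-1$ distinct houses among her first $d$ draws. A given agent fails with probability at most $d^4/m^2$.

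Put $v=m-n$ and $\rho=(v+1)/m$. Since $\kappa^\dagger_n\ge1$, we may assume $\rho<10^{-4}$. Let $d=\lfloor\frac14\ln(1/\rho)\rfloor$, and suppose some allocation has maximum envy less than $d/2-1$.

An agent who receives a house of load zero prefers all her first $d$ draws to it. By property 3, at least $d/2$ of these draws are vacant houses. By property 2 and the Cauchy–Schwarz inequality, the $v$ vacant houses have total load at most $d\sqrt{3vm}$. So there are at most $2\sqrt{3vm}$ such agents.

Counting the houses of load zero now gives

$$\tfrac12m\rho^{1/4}\le\tfrac12me^{-d}\le v+2\sqrt{3vm}\le5m\sqrt\rho.$$

This contradicts $\rho<10^{-4}$. Hence $\kappa^\dagger_n\ge\max\{1,d/2-1\}=\Omega(\ln(e/\rho))$. ∎

## 6 Utilitarian House Allocation

Since $\kappa^\star(\Phi)\ge\kappa^\#(\Phi)$, Theorem 11 is also a lower bound for UHA. The allocations already constructed give the upper bound.

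*Proof of Theorem 1.* Part 1 consists of Theorems 11 and 14.

For part 2, first suppose $x\le c_0m$ and use Theorem 6. The maximum envy is $1$, so the total envy equals the number of envious agents.

If $x>c_0m$, use Theorem 12. The maximum envy is less than the largest rank, and the total envy is at most

$$21m\le21c_0^{-3/2}\,x^{3/2}/\sqrt m.$$

In both cases the rank sum is at most $21m$. W.h.p. $n>N\ge m/3$, so the average rank is bounded by a constant. ∎

## 7 Markets of Prescribed Size

To remove the random capacity from our bounds, we determine its limiting distribution.

**Proposition 15.** *The variable $(N-m/e)/\sqrt m$ converges in distribution to a normal law with mean $0$ and variance $(e-1)/e^2$.*

*Proof.* By Lemmas 4 and 5, w.h.p. $0\le N-Y_m=O(m^{1/3}\ln^{2/3}m)$. The variable $Y_m$ counts the bins containing exactly one ball when $m$ balls are thrown into $m$ bins. By the classical occupancy limit theorem [10, Chapter II], it is asymptotically normal, with mean $m/e+O(1)$ and variance $(e^{-1}-e^{-2}+o(1))m$. ∎

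When $n\le N$, we let the algorithm return an envy-free allocation, using [5].

**Corollary 16.** *Let $n=n(m)\le m$, with independent, uniformly random strict rankings.*

1. *If $m=(e-\varepsilon)n$ and $\varepsilon\sqrt n\to\infty$, then w.h.p.*
$$\Omega\Big(\frac{\varepsilon^{3/2}n}{\ln(e/\varepsilon)}\Big)\le\kappa^\#_n\le\kappa^\star_n\le O(\varepsilon^{3/2}n),\qquad\kappa^\dagger_n=\Theta\Big(\ln\frac{em}{m-n+1}\Big).$$
*The implied constants are absolute. If $\varepsilon$ is below an absolute constant, then w.h.p. $\kappa^\dagger_n=1$.*

2. *Let $m=en-(\beta+o(1))\sqrt n$ for a fixed real $\beta$. The probability that an envy-free allocation exists tends to $\Pr[G\ge\beta/\sqrt{e(e-1)}]$, where $G$ is standard normal. W.h.p., either such an allocation exists, or $\kappa^\#_n$ and $\kappa^\star_n$ are both $n^{1/4+o(1)}$ and $\kappa^\dagger_n=1$.*

3. *W.h.p. the algorithm's allocation is simultaneously an $O(\log m)$-approximation for OHA and UHA and an $O(1)$-approximation for EHA.*

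*Proof.* In part 1, Proposition 15 gives $x=(1+o(1))\varepsilon n/e$ w.h.p., and Theorem 1 applies.

In part 2, $(n-N)/\sqrt n$ converges to a normal law with mean $\beta/e$ and variance $(e-1)/e$. This gives the limit of $\Pr[n\le N]$. It also shows that w.h.p. either $n\le N$ or $\sqrt n/\ln n\le x\le\sqrt n\ln n$. Now apply Theorem 1.

For part 3, the limit law in Proposition 15 is continuous, so $\Pr[0<n-N<m^{1/3}\ln m]\to0$. If $n\le N$, the output has no envy. If $x\ge m^{1/3}\ln m$, the term $\ln^{3/2}m$ in Theorem 1 is at most $x^{3/2}/\sqrt m$, and dividing the upper bounds by the lower bounds gives the stated ratios. ∎

## 8 Conclusion

Under uniformly random strict rankings, unavoidable envy grows with exponent $3/2$ as the number of houses falls below the threshold. A single efficiently computable allocation is close to optimal for all three objectives of [11].

The factor $\ln(e/\varepsilon)$ between our bounds remains open. It comes from the union bound over the set of envious agents, and we conjecture that the upper bound has the correct order. It would also be interesting to know whether the exponent persists when some houses are more popular than others, and what replaces it for random binary valuations.

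## References

1. M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics* 108, 1987.
2. D. Coppersmith, D. Gamarnik, M. Hajiaghayi and G. B. Sorkin. Random MAX SAT, random MAX CUT, and their phase transitions. *Random Structures & Algorithms* 24, 2004.
3. A. Dembo and A. Montanari. Finite size scaling for the core of large random hypergraphs. *Annals of Applied Probability* 18, 2008.
4. D. Fotakis, R. Pagh, P. Sanders and P. Spirakis. Space efficient hash tables with worst case constant access time. *Theory of Computing Systems* 38, 2005.
5. J. Gan, W. Suksompong and A. A. Voudouris. Envy-freeness in house allocation problems. *Mathematical Social Sciences* 101, 2019.
6. H. Hosseini, M. Kumar and S. Roy. The degree of fairness in efficient house allocation. arXiv:2407.04664, 2024.
7. H. Hosseini, S. Roy and A. Sethia. Fair societies: Algorithms for house allocations. arXiv:2511.07022, 2025.
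8. N. Kamiyama, P. Manurangsi and W. Suksompong. On the complexity of fair house allocation. *Operations Research Letters* 49, 2021.
9. D. E. Knuth. *Mariages stables et leurs relations avec d'autres problèmes combinatoires*. Presses de l'Université de Montréal, 1976.
10. V. F. Kolchin, B. A. Sevast'yanov and V. P. Chistyakov. *Random Allocations*. Winston, 1978.
11. J. Madathil, N. Misra and A. Sethia. The cost and complexity of minimizing envy in house allocation. *Autonomous Agents and Multi-Agent Systems* 39(2):29, 2025. arXiv:2406.09744.
12. P. Manurangsi and W. Suksompong. Closing gaps in asymptotic fair division. *SIAM Journal on Discrete Mathematics* 35, 2021.
13. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
14. J. Ortega, G. Ziegler, R. P. Arribillaga and G. Zhao. The distribution of envy in matching markets. arXiv:2603.23385, 2026.
15. R. Parviainen. Random assignment with integer costs. *Combinatorics, Probability and Computing* 13, 2004.
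16. C. Schmidt, H. D. Pfister and L. Zdeborová. On minimal sets to destroy the $k$-core in random networks. arXiv:1806.03134, 2018.
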